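# Standard Errors for Random Forests: A Sharp Monte Carlo Lower Bound and an Example with Zero Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager, Hastie and Efron (2014) estimate the sampling variance of a random forest using bias-corrected versions of the jackknife and the infinitesimal jackknife (IJ). They find that the IJ controls Monte Carlo error with $e-1\approx1.7$ times fewer trees, and they attribute its sampling bias to higher-order interactions. We study how far these findings can be taken for Breiman's classification forest. We use $n$ observations, the ordinary bootstrap, polynomially many features $d$, and $2\le m\le d/n^2$ candidate features per split. This covers the default $m=\lfloor\sqrt d\rfloor$ when $d\ge n^4$.

Our first result concerns $B\sim\tau n^{3/2}$ trees and regular problems, where in particular the variance is $O(1/n)$ and the limiting jackknife is accurate. There the bias-corrected jackknife is asymptotically minimax, with the exact constant, among all estimators that see only the in-bag counts and the votes. On the least favorable problems, the recalibrated IJ needs 1.7 times *more* trees.

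Second, for every $r\ge0$ we construct distributions, and a test point outside their support, at which the forest is asymptotically linear and normal, the jackknife is consistent, and the ratio of the IJ to the true variance tends to $r$. For $r=0$, the coverage of IJ intervals for the expected prediction tends to zero.

## 1 Introduction

A random forest (Breiman, 2001) averages trees grown on bootstrap samples, and the same trees can be reused to estimate its sampling variance. Wager, Hastie and Efron (2014), henceforth WHE, study two ways of doing so: the jackknife-after-bootstrap (Efron, 1992) and the infinitesimal jackknife (Efron, 2014). They favor the IJ on computational grounds. They also argue heuristically that the IJ captures the first-order term of the variance, and they leave a formal account of its bias open. In this paper, we ask whether the computational gain survives once the estimator has to be accurate, and how large the bias can be.

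WHE open with a vehicle that is part car and part truck, and that receives a wide error bar. Our example is a hybrid of the same kind: a test point that carries markers of both classes. Adding observations of one class affects the forest's prediction at this point in two ways. New *distinct* observations move split thresholds, which helps that class. Extra *weight* lowers the Gini gain of the markers of that class, which hurts it. The jackknife removes observations and sees both effects at their true size. The IJ perturbs weights, and so sees the second effect in full but only a fraction of the first. We choose the distribution so that the two effects cancel for the IJ but not for the forest. The prediction then fluctuates on the scale $n^{-1/2}$, while its IJ error bar is of smaller order.

The same construction gives a Monte Carlo lower bound. For one family of distributions, we show that the likelihood ratio of the trees' output is asymptotically a function of the bias-corrected jackknife. It follows that no other use of this output improves on the jackknife's worst-case error, even by a constant factor.

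Section 2 states the results, and Section 3 describes the example. Section 4 treats Monte Carlo error and Section 5 treats sampling bias. Two technical lemmas are proved in the appendices.

### 1.1 Related Work

Positive results for the IJ mostly concern subsampling. Wager and Athey (2018) prove consistency for honest forests grown on subsamples of size $o(n)$, and they give a finite-sample correction for sampling without replacement. The closest work on the full bootstrap is by Peng, Mentch and Stefanski (2021), who analyze the bias of the IJ and report underestimation by a constant factor for the bagged sample maximum. Brokamp et al. (2017) find in simulations that the IJ is less accurate with the bootstrap than with subsampling. That trees respond weakly to duplicated observations was observed by Drummond and Holte (2003). We know of no earlier example in which the IJ underestimates the variance of Breiman's forest by an unbounded factor.

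The bias-corrected jackknife also appears in Sexton and Laake (2009). Zhou, Mentch and Hooker (2019) propose another correction. Sexton and Laake (2009), Xu, Zhu and Shao (2022), and RoyChowdhury and Lam (2026) use specially designed or nested resamples, which our lower bound does not cover. That bound is related to work on detecting and estimating signal strength in high-dimensional regression (Ingster, Tsybakov and Verzelen, 2010; Kong and Valiant, 2018). We use the second-moment method from that literature, together with an $L^2$ argument for likelihood ratios in the style of Janson (1995). Our contribution is to obtain the exact constant, and to obtain it from actual forests.

## 2 Limits on Estimating the Variance of a Forest

We observe $n$ independent pairs $(X_i,Y_i)$ from a distribution $F_n$ on $\mathbb R^d\times\{0,1\}$, and we predict at $x=0$.

Each tree is grown on a bootstrap sample with multinomial counts $N=(N_1,\dots,N_n)$. At each impure node, it draws $m$ features without replacement and takes the split with the largest decrease in Gini impurity, counting observations with multiplicity. Thresholds lie midway between consecutive in-bag values, and ties are broken uniformly at random. Any convention may be used when all $m$ candidates are constant. The tree's vote $t\in\{0,1\}$ is the majority label in the leaf containing $x$. Throughout, we assume that for some fixed $C_0$,
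$$2\le m\le d/n^2,\qquad d\le n^{C_0}.\tag{1}$$

A star denotes expectations given the data. Let $T(N)=E_*[t\mid N]$, and write
$$\hat\theta^\infty=E_*[t],\qquad V=\operatorname{Var}[\hat\theta^\infty],\qquad v=\operatorname{Var}[t].$$
Set $I_i=1\{N_i>0\}$, $q=(1-1/n)^n$, $p=1-q$, and $\kappa=\lim q/p=1/(e-1)$.

**The estimators.** Define the scores $\psi^{IJ}_i=N_i-1$ and $\psi^J_i=(p-I_i)/q$. The limiting estimators of WHE are
$$\hat V_{IJ}^\infty=\|\operatorname{Cov}_*[\psi^{IJ},t]\|^2,\qquad \hat V_J^\infty=\frac{n-1}{n}\,\|\operatorname{Cov}_*[\psi^{J},t]\|^2 .$$
Given $B$ independent replicates $(N_b,t_b)$, let $\bar t$ be the mean vote and $\hat v=B^{-1}\sum_b(t_b-\bar t)^2$. Let $\bar t_{(-i)}$ be the mean vote over replicates with $N_{bi}=0$. The bias-corrected estimators are
$$\hat V^B_{IJ-U}=\Big\|\frac1B\sum_b\psi^{IJ}_b(t_b-\bar t)\Big\|^2-\frac{n\hat v}{B},\qquad 
\hat V^B_{J-U}=\frac{n-1}{n}\sum_i(\bar t_{(-i)}-\bar t)^2-(e-1)\frac{n\hat v}{B}.$$

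**Finite-$B$ error.** We call a sequence $(F_n)$ *regular* if
$$V=O(1/n),\quad \operatorname{Var}_*[T]=O_P(1/n),\quad \hat V_J^\infty-V=o_P(1/n),\quad \liminf v>0 .$$
For such problems, the only obstacle to estimating $V$ with error $o_P(1/n)$ is the finite number of trees. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (1), let $B/n^{3/2}\to\tau\in(0,\infty)$, and put $s=(e-1)\,v\sqrt{2n}/B$.*

*(a) Along every regular sequence,*
$$(\hat V^B_{J-U}-V)/s\Rightarrow \mathcal N(0,1),\qquad (\hat V^B_{IJ-U}-\hat V_{IJ}^\infty)/s\Rightarrow\mathcal N(0,\kappa^2).$$

*(b) Let $\hat V$ be any sequence of estimators based on $(N_b,t_b)_{b\le B}$. For all $\varepsilon,\delta>0$, there is a regular sequence along which*
$$\limsup_{n\to\infty} P\big(|\hat V-V|\le\varepsilon s\big)\le 2\Phi(\varepsilon)-1+\delta .$$

*(c) The sequence in (b) can be chosen so that*
$$\big((e-1)^2\,\hat V^B_{IJ-U}-V\big)/s\Rightarrow\mathcal N\big(0,(e-1)^2\big).$$

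Part (a) confirms the leading Monte Carlo variances given by WHE, including the factor 1.7. Part (b) says that this factor cannot be converted into a better estimate of $V$: the jackknife already attains the minimax bound. Since $s\propto1/B$, part (c) says that on the hardest problems the rescaled IJ needs $e-1$ times as many trees as the jackknife.

**Limiting sampling bias.** Let $V_1=n\operatorname{Var}\big[E[\hat\theta^\infty\mid X_1,Y_1]\big]$ be the first-order term of $V$. The heuristic in WHE is that $E[\hat V^\infty_{IJ}]\approx V_1$. It can fail by any factor, in either direction, even when the higher-order terms are negligible.

**Theorem 2.** *Assume (1), and fix $r\in[0,\infty)$. There is a regular sequence of distributions on $\{-1,0,2\}^d\times\{0,1\}$ for which $V\asymp1/n$, $V_1/V\to1$,*
$$\frac{\hat\theta^\infty-E\hat\theta^\infty}{\sqrt V}\Rightarrow\mathcal N(0,1),\qquad\text{and}\qquad \frac{\hat V^\infty_J}{V}\to1,\quad \frac{\hat V^\infty_{IJ}}{V}\to r\quad\text{in }L^1 .$$
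*For fixed $z>0$, the interval $\hat\theta^\infty\pm z(\hat V_{IJ}^\infty)^{1/2}$ covers $E\hat\theta^\infty$ with probability tending to $2\Phi(z\sqrt r)-1$, which is zero for $r=0$.*

*If $B/n^{3/2}\to\infty$, the two ratios have the same limits in probability for the bias-corrected estimators. The interval $\bar t\pm z\,(\hat V^B_{IJ-U})_+^{1/2}$ then has the same limiting coverage.*

Thus no constant rescaling repairs the IJ. The average of the two estimators, which WHE propose in order to reduce bias, converges to $(1+r)/2$ times the true variance. At $r=0$, its nominal 95% interval has limiting coverage of about 83%.

## 3 A Random Forest Example

### 3.1 Separators and Markers

Let $P(Y=1)=\pi\in(0,1)$, and write $\pi_1=\pi$ and $\pi_0=1-\pi$. The features are independent given $Y$. Each feature has a class $y\in\{0,1\}$ and a strength $\rho$. An observation of class $y$ takes the value 0 with probability $\rho$, in which case we call it a *carrier*, and takes the value 2 otherwise. The two kinds of feature differ on the other class.

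- A **separator** equals $-1$ on the other class, so it splits the classes perfectly. Its threshold is $-1/2$ if some carrier is in-bag, and $1/2$ otherwise. Hence $x$ goes with class $y$ exactly when some carrier is in-bag.
- A **marker** equals 2 on the other class. It splits off the carriers, and $x$ goes with them.

Provided both classes are in-bag, a root split on either kind of feature sends $x$ to a pure child. The vote is therefore decided at the root.

We draw the features at random, using parameters $h\in(0,1]$ and $\eta\in[0,\lambda_n]$, where $\lambda_n=n^{-1/2}\log n$. Define $\alpha$ by $1-(1-\alpha)^m=h$. Independently for each of the $d$ features:

1. With probability $\alpha$, the feature is a separator. A separator has $(y,\rho)=(1,1)$ with probability $\eta$. Otherwise its class $y$ is a fair coin flip and $\rho=1/(n\pi_y)$.
2. If the feature is not a separator, then with probability $2/m$ it is a *uniform marker*: $y$ is a fair coin flip and $\rho\sim U(0,1)$.
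3. Otherwise the feature is a *filler*, that is, a marker with $y=1$ and $\rho=(\log n)^2/n$.

We call the resulting list of kinds, classes and strengths the *design*. Together with $\pi$, it determines $F_n$. The parameter $h$ is the chance that a tree sees a separator at its root. The parameter $\eta$ is needed only in Section 4, where it hides the mean of the prediction.

**Lemma 3.** *Assume (1), and suppose that $\pi=1/2$ or $h=1$. There are numbers $b_m\in[e^{-2}/3,\,2/3]$ and $u_m\in[0,1]$, depending only on $m$, such that*
$$T(N)=u+\frac1n\sum_{i=1}^n(Y_i-\pi)\Big(A\,\frac{I_i}{p}-D\,N_i\Big)+R,\qquad E[R^2]\le\frac{C\log^6n}{n^2},\tag{2}$$
*where*
$$a=\frac{p\,e^{-p}}{2\pi_0\pi_1},\qquad A=ha,\qquad D=(1-h)b_m,\qquad u=h\,\frac{1+\eta}{2}+(1-h)u_m .$$
*The expectation is over the design, the data and $N$. The constant $C$ depends only on $\pi$ and $C_0$.*

The proof is in Appendix A. The term in $A$ comes from the separators, which respond only to distinct observations. The term in $D$ comes from the markers, which respond to weights with the opposite sign.

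Call a design *good* if $E[R^2\mid\text{design}]\le n^{-7/4}$. By Markov's inequality, the design is good with probability tending to one, uniformly in $h$ and $\eta$.

### 3.2 The Variance and Its Two Estimates

**Lemma 4.** *Fix $\pi$. Uniformly over the values of $h$ and $\eta$ allowed in Lemma 3, and over good designs,*
$$\hat\theta^\infty=u+(A-D)(\bar Y-\pi)+o_{L^2}(n^{-1/2}),\qquad nV=(A-D)^2\pi_0\pi_1+o(1),$$
$$n\hat V^\infty_J=(A-D)^2\pi_0\pi_1+o_{L^1}(1),\qquad n\hat V^\infty_{IJ}=(\kappa A-D)^2\pi_0\pi_1+o_{L^1}(1).$$
*If $h$ is bounded away from zero, the sequence is regular.*

*Proof.* Taking $E_*$ in (2) gives the first line. For the second, we use the multinomial covariances
$$\operatorname{Cov}[N_i,N_j]=1\{i=j\}-\tfrac1n,\qquad \operatorname{Cov}[N_i,I_j]=\tfrac{qn}{n-1}\big(1\{i=j\}-\tfrac1n\big),$$
$$\operatorname{Cov}[I_i,I_j]=\beta\,1\{i=j\}+\beta'.\tag{3}$$
Here $\beta=q-(1-2/n)^n=pq+O(1/n)$, and $\beta'=(1-2/n)^n-q^2$ is negative and $O(1/n)$. In particular, both score vectors have covariance matrices $\Sigma$ of bounded operator norm. By Cauchy–Schwarz, any random variable $R$ satisfies
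$$\|\operatorname{Cov}_*[\psi,R]\|^2\le\|\Sigma\|_{op}\operatorname{Var}_*[R].\tag{4}$$
The remainder in (2) is therefore negligible. For the sum $\ell$ in (2), these covariances give
$$n\operatorname{Cov}_*[\psi_i^{IJ},\ell]=\Big(\frac{qn}{p(n-1)}A-D\Big)(Y_i-\bar Y),$$
$$n\operatorname{Cov}_*[\psi_i^{J},\ell]=-(A-D)(Y_i-\pi)+O\big(n^{-1}+|\bar Y-\pi|\big).$$
Squaring and summing gives the second line.

Finally, $\operatorname{Var}_*[\ell]=O(1/n)$ and $v=u(1-u)+o(1)$, with $h/2\le u\le1-h/2+o(1)$. This proves regularity. ∎

## 4 A Lower Bound for Monte Carlo Error

### 4.1 Monte Carlo Error of the Two Estimators

The next lemma holds for any randomized base learner with values in $\{0,1\}$, conditionally on the data. It is proved in Appendix B.

**Lemma 5.** *Suppose that $\operatorname{Var}_*[T]\le n^{-3/4}$, and that $v_*=\operatorname{Var}_*[t]$ is bounded away from zero. Let $(\hat V^B_U,\hat V^\infty,c)$ be either $(\hat V^B_{IJ-U},\hat V^\infty_{IJ},1)$ or $(\hat V^B_{J-U},\hat V^\infty_J,e-1)$. If $B/n^{3/2}\to\tau\in(0,\infty)$, then*
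$$\frac{\hat V^B_U-\hat V^\infty}{c\,v_*\sqrt{2n}/B}\Rightarrow\mathcal N(0,1).$$
*If $B/n^{3/2}\to\infty$, then $\hat V^B_U-\hat V^\infty=o_P(1/n)$.*

Along a regular sequence, the hypotheses hold with probability tending to one. Moreover, $v_*/v\to1$ in probability and $s\asymp1/n$. Theorem 1(a) follows.

### 4.2 A Simplified Experiment

For the lower bound we take $h=1$, so that $A=a$ and $D=0$. We first study the model obtained by dropping the remainder in (2).

Fix $\pi$. Given $u\in[3/8,5/8]$ and an integer $k$, draw $Y\in\{0,1\}^n$ uniformly among vectors with $k$ ones, and put $y=Y-(k/n)\mathbf 1$. Define
$$\ell_y(N)=\frac{a}{np}\langle y,I\rangle,\qquad g_y(N)=u+\big(\ell_y(N)\text{ truncated to }[-\tfrac18,\tfrac18]\big).$$
The function $\ell_y$ has bootstrap mean zero, and changing one bootstrap draw changes it by $O(1/n)$. By the bounded differences inequality (McDiarmid, 1989), truncation occurs with probability $e^{-\Omega(n)}$, uniformly in $y$.

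Given $Y$, draw $B$ independent replicates with $t\mid N\sim\text{Bernoulli}(g_y(N))$. Let $P_{u,k}$ be their law, averaged over $Y$. Let $Q_u$ be the law under which each vote is Bernoulli$(u)$ and independent of $N$. Set
$$s_0=\frac{(e-1)\sqrt{2n}}{4B},\qquad Z=\frac{\hat V^B_{J-U}}{s_0},\qquad \gamma(\pi)=\lim_{n\to\infty}\frac{a^2\pi_0\pi_1}{ns_0}=2\sqrt2\,\tau\kappa\lim_{n\to\infty}a^2\pi_0\pi_1 .$$

**Lemma 6.** *Suppose that $u\to1/2$ and $k/n\to\pi$, and write $\gamma=\gamma(\pi)$ and $L=dP_{u,k}/dQ_u$. Under $Q_u$, the sequence $L$ is bounded in $L^2$, $Z\Rightarrow\mathcal N(0,1)$, and*
$$L-\exp(\gamma Z-\gamma^2/2)\to0\quad\text{in probability.}$$

*Proof.* Under $Q_u$, we have $\hat V_J^\infty=0$. Under $P_{u,k}$, (3) gives $n\hat V^\infty_J=a^2\pi_0\pi_1+o(1)$ for every $y$. By Lemma 5, $Z\Rightarrow\mathcal N(0,1)$ under $Q_u$, and $Z\Rightarrow\mathcal N(\gamma,1)$ under $P_{u,k}$.

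The likelihood ratio is
$$L=E_y\prod_{b=1}^B\Big(1+\frac{(g_y(N_b)-u)(t_b-u)}{u(1-u)}\Big).$$
Let $y'$ be an independent copy of $y$. Since $y$ and $y'$ sum to zero, (3) gives $E_*[\ell_y\ell_{y'}]=a^2\beta\langle y,y'\rangle/(np)^2$. Hence
$$E_{Q_u}[L^2]=E_{y,y'}\Big(1+\frac{E_*[(g_y-u)(g_{y'}-u)]}{u(1-u)}\Big)^B\le(1+o(1))\,E_{y,y'}\exp\Big(\big(\sqrt2\gamma+o(1)\big)\frac{\langle y,y'\rangle}{\pi_0\pi_1\sqrt n}\Big).$$
The variable $\langle y,y'\rangle$ is a centered hypergeometric variable with variance asymptotic to $n\pi_0^2\pi_1^2$. It is asymptotically normal, and it is sub-Gaussian on the scale $\sqrt n$ (Hoeffding, 1963). Therefore $\limsup E_{Q_u}[L^2]\le e^{\gamma^2}$.

Let $W$ be standard normal and let $f$ be bounded and continuous. The two limit laws for $Z$ give
$$\limsup E_{Q_u}\big[(L-f(Z))^2\big]\le e^{\gamma^2}-2Ef(W+\gamma)+Ef(W)^2=E\big[(e^{\gamma W-\gamma^2/2}-f(W))^2\big].$$
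Take $f(z)=\min(e^{\gamma z-\gamma^2/2},M)$ and let $M\to\infty$. ∎

### 4.3 Proof of Theorem 1(b) and (c)

Choose $\varepsilon'>\varepsilon$ and an integer $J$ such that $2\Phi(\varepsilon')+1/J\le2\Phi(\varepsilon)+\delta$. The function $\gamma(\pi)$ is proportional to $1/(\pi_0\pi_1)$. We can therefore find class probabilities $\pi^{(1)},\dots,\pi^{(J)}$ for which the values $\gamma_j=\gamma(\pi^{(j)})$ are spaced $2\varepsilon'$ apart. The events
$$\mathcal A_j=\{|\hat V/s_0-\gamma_j|<\varepsilon'\}$$
are disjoint.

*The simplified experiment.* Suppose that $u\to1/2$ and $k_j/n\to\pi^{(j)}$, and let $L_j$ be the corresponding likelihood ratios. By Lemma 6 and uniform integrability,
$$\sum_{j=1}^JP_{u,k_j}(\mathcal A_j)\le E_{Q_u}\big[\max_jL_j\big]\to\int\max_j\Phi'(z-\gamma_j)\,dz=1+(J-1)\big(2\Phi(\varepsilon')-1\big).\tag{5}$$
This holds along every such sequence. It therefore holds uniformly over $|u-1/2|\le\lambda_n$ and $|k_j/n-\pi^{(j)}|\le n^{-1/3}$.

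*The forest.* Fix $j$ and let $\pi=\pi^{(j)}$. Draw $\eta$ uniformly from $[0,\lambda_n]$, then draw the design, the data and the trees. With $y=Y-\bar Y\mathbf 1$, we can rewrite (2) as
$$T=u'+\ell_y+R',\qquad u'=\frac{1+\eta}{2}+a(\bar Y-\pi),\qquad R'=R+a(\bar Y-\pi)\Big(\frac{\sum_iI_i}{np}-1\Big).$$
The new remainder also satisfies $E[R'^2]=O(n^{-2}\log^6n)$.

With probability tending to one, $u'\in[3/8,5/8]$. On this event, let $g_y$ be defined with $u=u'$, so that $g_y\in[1/4,3/4]$. Given the data, the Kullback–Leibler divergence from the actual replicates to those generated by $g_y$ is at most $\frac{16}{3}B\,E_*[(T-g_y)^2]$. The expectation of this bound tends to zero. By Pinsker's inequality, we may replace the forest by the simplified model at a cost of $o(1)$ in total variation.

Given $Y$, the variable $u'$ is uniform on a translate of $[1/2,(1+\lambda_n)/2]$. The translation is $O_P(n^{-1/2})=o_P(\lambda_n)$. At a further cost of $o(1)$, we may take $u'$ to be uniform on this interval and independent of $Y$. Its law then no longer depends on $j$.

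Averaging (5) over $u'$ and over $k_j\sim\text{Binomial}(n,\pi^{(j)})$ shows that the probability of $\mathcal A_j$, averaged over $j$, $\eta$ and the design, is at most $2\Phi(\varepsilon')-1+1/J+o(1)$. Designs that are not good have probability $o(1)$. For each large $n$, we can thus pick $j$, $\eta$ and a good design for which the same bound holds.

By Lemma 4, the resulting sequence is regular, with $s/s_0\to1$ and $V/s_0-\gamma_j\to0$. So for large $n$, the event $\{|\hat V-V|\le\varepsilon s\}$ is contained in $\mathcal A_j$. This proves (b).

Because $D=0$, Lemma 4 also gives $\hat V_{IJ}^\infty=\kappa^2V+o_P(1/n)$. Together with (a), this proves (c). ∎

**Remark: The Number of Trees.** An estimator is free to ignore trees, and $V=O(s)$ along the sequences above. Hence, when $B=O(n^{3/2})$, no estimator based on counts and votes satisfies $\hat V/V\to1$ along all regular sequences. This does not conflict with the budget $B=\Theta(n)$ of WHE. They aim for a Monte Carlo error of order $n^{-1/2}$, whereas here $V$ itself is of order $1/n$.

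## 5 Sampling Bias of the Infinitesimal Jackknife

Lemma 4 shows that the variance is governed by $A-D$, while the IJ is governed by $\kappa A-D$. It remains to choose the balance between separators and markers.

*Proof of Theorem 2.* Take $\pi=1/2$ and $\eta=0$, and put
$$\omega=\frac{\kappa+\sqrt r}{1+\sqrt r}\in[\kappa,1),\qquad h=\frac{b_m}{b_m+\omega a}.$$
Choose a good design for each large $n$. Then $h$ is bounded away from zero and $D=\omega A$. Hence $A-D=(1-\omega)A$ is bounded away from zero, and
$$\frac{\kappa A-D}{A-D}=\frac{\kappa-\omega}{1-\omega}=-\sqrt r .$$

Lemma 4 now gives regularity, $V\asymp1/n$, and the two ratio limits. It also shows that $\hat\theta^\infty$ is a linear function of $\bar Y$ up to an error $o_{L^2}(\sqrt V)$. This implies asymptotic normality and $V_1/V\to1$. The coverage follows from Slutsky's lemma.

For finite $B$, apply the last part of Lemma 5, and note that $\bar t-\hat\theta^\infty=O_P(B^{-1/2})=o_P(\sqrt V)$. ∎

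**Remark: The Test Point.** The point $x$ carries features of both classes, so it lies outside the support of $X$. We can place it in the support by giving it probability $n^{-3}$. This changes the sample with probability at most $n^{-2}$. Since the limiting estimators are bounded by (4), the limits in Theorem 2 are unaffected. The point is still not a typical draw from $F_n$, and the theorem makes no claim about typical test points.

## 6 Conclusion

For Breiman's forest under condition (1), we found that the IJ can converge to any nonnegative multiple of the true variance, even though the forest is asymptotically linear. With $B\sim\tau n^{3/2}$ trees, the bias-corrected jackknife has the smallest possible worst-case error over regular problems, among estimators based on counts and votes. In this setting, the factor $e-1$ in its Monte Carlo error cannot be reduced.

The lower bound leaves room for methods that inspect the training data or design their own resamples. It also remains open whether zero coverage can occur at typical test points, in fixed dimension, or with $m$ proportional to $d$.

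## Appendix A. Expansion of the Forest

We first show that a uniform marker captures a nearly uniform fraction of the weight of its class.

**Lemma 7.** *Let $K$ points have integer weights in $[1,M]$. Draw $\rho\sim U(0,1)$, and select each point independently with probability $\rho$. The selected fraction $f$ of the total weight satisfies*
$$\sup_{0\le z\le1}|P(f\le z)-z|\le\frac{M+2}{K+1}.$$

*Proof.* Let $\Lambda$ be the total weight, and fix $z<1$. The number of selected points is uniform on $\{0,\dots,K\}$. Order the points at random, and let $\nu$ count the partial sums of their weights, including the empty sum, that are at most $z\Lambda$. Then $P(f\le z)=E[\nu]/(K+1)$.

Define $\nu_i$ in the same way after deleting point $i$, keeping the cutoff $z\Lambda$. The partial sums are distinct integers, so $\nu_i-M\le\nu\le\nu_i+1$.

Now arrange the weights as arcs on a circle of length $\Lambda$, in random order. Place a window of length $z\Lambda$ uniformly on the circle. On average, it contains exactly $Kz$ arc endpoints. Given that the window starts in arc $i$, the other arcs follow in uniformly random order, and the number of endpoints in the window lies between $\nu_i-M$ and $\nu_i$. Hence $|E[\nu]-Kz|\le M+1$, and the claim follows. ∎

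*Proof of Lemma 3.* Let $K_y$ be the number of distinct in-bag observations of class $y$. Let $w_y$ be the share of bootstrap weight in class $y$, and write $w=w_1$. Consider the event that $K_y\ge n\pi_y/2$ for both classes, $\max_iN_i\le\log n$, and, if $h<1$, $w\in[1/4,3/4]$. By the bounded differences inequality and the bound $P(N_i\ge k)\le1/k!$, this event fails with probability smaller than any power of $n$. Since $R$ is bounded, we may restrict attention to it.

Condition on $(Y,N)$. The $d$ columns of the feature matrix, each with its kind, class and strength, are then independent and identically distributed.

**Averaging over features.** For a set of $m$ candidate columns, let $\varphi$ be the probability, over tie-breaking, that the root is split and $x$ is sent to a child containing only class 1. Let $\varphi'$ indicate that all $m$ columns are constant on the bootstrap sample. Write $U_\varphi$ and $U_{\varphi'}$ for their averages over all $m$-subsets of the columns.

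Every root split sends $x$ to a pure child, so $|T-U_\varphi|\le U_{\varphi'}$. A U-statistic of order $m$ in $d$ independent, identically distributed variables has variance at most $m/d$ times that of its kernel (Hoeffding, 1948). By (1), both averages have variance at most $n^{-2}$. It remains to compute their means.

**The winning split.** Let $G$ be the decrease in Gini impurity, divided by the impurity of the root. A separator has $G=1$. A marker of class $y$ whose carriers hold a fraction $f$ of the weight of that class has
$$G=\frac{f(1-w_y)}{1-fw_y}\le f .$$
If $f$ were exactly uniform, $G$ would have distribution function $H_{w_y}$, where
$$H_w(g)=\frac{g}{1-w+gw}.$$
By Lemma 7, the true distribution function for a uniform marker is uniformly within $O(\log n/n)$ of $H_{w_y}$.

Markers occur only when $h<1$, so that $\pi=1/2$. By Chernoff's bound and $m\le n^{C_0}$, every candidate filler has between 1 and $2\log^2n$ in-bag carriers, except with probability smaller than any power of $n$. Each filler then has $0<G\le8\log^3n/n$. The expected number of candidate uniform markers is at most 2. So with probability $1-O(\log^3n/n)$, all of them have $8\log^3n/n<G<1$.

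When these bounds hold, $\varphi'=0$ and the vote follows a simple rule:

1. If some candidate is a separator, a uniformly chosen separator decides the vote.
2. Otherwise, if some candidate is a uniform marker, the one with the largest $G$ decides it.
3. Otherwise the vote is 1.

The first case has probability $h$. Given this case, the vote is 1 with probability $\eta+(1-\eta)S$, where
$$S=\frac12\Big[1-\Big(1-\frac1{n\pi_1}\Big)^{K_1}\Big]+\frac12\Big(1-\frac1{n\pi_0}\Big)^{K_0}.$$

In the other cases, replace the laws of the uniform markers' gains by $H_{w_y}$, one marker at a time. The vote is monotone in each gain, so each replacement changes its mean by $O(\log n/n)$. After all replacements, the conditional probability of voting 1 is
$$\Psi(w)=\Big(1-\frac2m\Big)^m+\int_0^1\Gamma_w(g)^{m-1}\,dH_w(g),\qquad \Gamma_w=1-\frac{2-H_w-H_{1-w}}{m}.$$
Combining these steps gives
$$T=h\big(\eta+(1-\eta)S\big)+(1-h)\Psi(w)+O_{L^2}(\log^3n/n).\tag{6}$$

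**Linearization.** By the bounded differences inequality, $K_y/(n\pi_y)-p$ and $w-\pi$ have unconditional fourth moments $O(n^{-2})$. Also,
$$\Big(1-\frac1{n\pi_y}\Big)^{K_y}=e^{-K_y/(n\pi_y)}+O(1/n).$$
Expanding the exponentials around $p$ gives
$$S=\frac12+\frac{e^{-p}}{2n}\Big(\frac{K_1}{\pi_1}-\frac{K_0}{\pi_0}\Big)+O_{L^2}(1/n)=\frac12+\frac an\sum_i(Y_i-\pi)\frac{I_i}{p}+O_{L^2}(1/n).$$
In particular, $\eta(S-1/2)=O_{L^2}(\log n/n)$.

On $[1/4,3/4]$, the first two $w$-derivatives of $\Gamma_w$ are $O(1/m)$, and the density of $H_w$ and its first two $w$-derivatives are bounded. So $\Psi''$ is bounded uniformly in $m$. At $w=1/2$, writing $f=H_{1/2}(g)$, we have
$$\partial_w\Gamma_w=0,\qquad \partial_wH_w=2f(1-f),\qquad \Gamma_{1/2}=1-\frac{2(1-f)}{m}.$$
Integration by parts gives $\Psi'(1/2)=-b_m$, where
$$b_m=\frac{4(m-1)}{m}\int_0^1f(1-f)\Big(1-\frac{2(1-f)}m\Big)^{m-2}df .$$
The last factor of the integrand lies in $[e^{-2},1]$, so $b_m\in[e^{-2}/3,2/3]$.

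Finally, $w-\pi=n^{-1}\sum_i(Y_i-\pi)N_i$. Substituting both expansions into (6), with $u_m=\Psi(1/2)$, proves (2). ∎

## Appendix B. The Monte Carlo Limit Law

Here we prove Lemma 5. All expectations are conditional on the data, and $B\ge c_0n^{3/2}$ for some $c_0>0$. Let $\psi$ be the relevant score vector, with covariance matrix $\Sigma$. Put
$$u=E[t],\qquad \xi=\psi\,(t-u),\qquad \mu=E[\xi],\qquad \zeta=\xi-\mu,\qquad \Omega=\operatorname{Cov}[\xi].$$

**Moment bounds.** By (3), $\Sigma$ has $n-1$ eigenvalues equal to $c+O(1/n)$, and its remaining eigenvalue is smaller. Since $|t-u|\le1$, we have $\|\Omega\|_{op}=O(1)$. By (4), $\|\mu\|^2=O(n^{-3/4})$.

The variable $\Delta=\|\psi\|^2-cn$ has mean $O(1)$ and variance $O(n)$. For the IJ, $\|\psi\|^2$ is Pearson's statistic, with mean $n-1$ and variance at most $2n$. For the jackknife, it is an affine function of $\sum_iI_i$, whose variance is at most $n$ by the inequality of Efron and Stein (1981).

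We always have $\|\psi\|^2=O(n^2)$. When $\max_iN_i\le\log n$, which fails with probability smaller than any power of $n$, we have $\|\psi\|^2=O(n\log n)$. Let primes denote independent copies. Since $\langle\psi,\psi'\rangle^4\le\|\psi\|^2\|\psi'\|^2\langle\psi,\psi'\rangle^2$ and $E\langle\psi,\psi'\rangle^2=O(n)$, and likewise for $\zeta$,
$$E\langle\psi,\psi'\rangle^4+E\langle\zeta,\zeta'\rangle^4=O(n^3\log^2n).\tag{7}$$

Because $t$ is binary,
$$E[(t-u)^2\mid N]=v_*+\epsilon,\qquad \epsilon=(1-2u)(T-u),\qquad E[\epsilon^2]\le n^{-3/4}.$$
Thus $\Omega=v_*\Sigma+E[\epsilon\psi\psi^\top]-\mu\mu^\top$. By Cauchy–Schwarz and (7),
$$\|E[\epsilon\psi\psi^\top]\|_F^2=E\big[\epsilon\epsilon'\langle\psi,\psi'\rangle^2\big]=O(n^{3/4}\log n)=o(n).$$
It follows that $\operatorname{tr}\Omega^2=(1+o(1))\,c^2v_*^2\,n$.

**Reduction to a U-statistic.** Let
$$\hat C=\frac1B\sum_b\psi_b(t_b-\bar t)=\bar\xi-\bar\psi\,(\bar t-u).$$
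We have $\|\bar\xi\|=O_P(n^{-1/4})$ and $\|\bar\psi(\bar t-u)\|=O_P(\sqrt n/B)$. Hence $\|\hat C\|^2=\|\bar\xi\|^2+o_P(1/n)$.

The uncorrected IJ equals $\|\hat C\|^2$. For the jackknife, $\bar t_{(-i)}-\bar t=(Bq/B_i)\hat C_i$, where $B_i$ counts the replicates that omit observation $i$. Since $\max_i|Bq/B_i-1|=O_P(\sqrt{\log n/B})$, the uncorrected jackknife equals $\|\hat C\|^2+o_P(1/n)$. In both cases, $\hat V^\infty=\|\mu\|^2+o(1/n)$.

The diagonal terms of $\|\bar\xi\|^2$ sum to
$$\frac{cn}{B}\big(\hat v+(\bar t-u)^2\big)+\frac1{B^2}\sum_b\Delta_b(t_b-u)^2 .$$
Each summand on the right has mean $v_*E[\Delta]+E[\Delta\epsilon]=O(n^{1/8})$ and variance $O(n)$. So the diagonal terms equal $cn\hat v/B+o_P(1/n)$, and the bias correction removes them.

The off-diagonal terms sum to
$$\Big(1-\frac1B\Big)\big(\|\mu\|^2+2\langle\mu,\bar\zeta\rangle\big)+\frac1{B^2}\sum_{b\ne b'}\langle\zeta_b,\zeta_{b'}\rangle .$$
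The variance of $\langle\mu,\bar\zeta\rangle$ is $O(n^{-3/4}/B)=o(n^{-2})$. Therefore
$$\hat V^B_U-\hat V^\infty=\frac1{B^2}\sum_{b\ne b'}\langle\zeta_b,\zeta_{b'}\rangle+o_P(1/n).$$
The main term has mean zero and variance $(2+o(1))\,c^2v_*^2\,n/B^2$. This settles the case $B/n^{3/2}\to\infty$.

**Normality.** Theorem 1 of Hall (1984) applies to a U-statistic in $B$ independent, identically distributed variables with a symmetric degenerate kernel $H$, which may depend on $B$. Writing $\tilde H(x,y)=E[H(\zeta,x)H(\zeta,y)]$, it gives asymptotic normality provided that
$$\frac{E[\tilde H(\zeta,\zeta')^2]+B^{-1}E[H(\zeta,\zeta')^4]}{E[H(\zeta,\zeta')^2]^2}\to0 .$$
For $H=\langle\cdot,\cdot\rangle$, we have $E[\tilde H^2]=\operatorname{tr}\Omega^4=O(n)$ and $E[H^2]=\operatorname{tr}\Omega^2\asymp n$. By (7), the ratio is $O(n^{-1/2}\log^2n)$. This completes the proof. ∎

## References

Breiman, L. (2001). Random forests. *Machine Learning* 45.

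Brokamp, C., Rao, M. B., Ryan, P. and Jandarov, R. (2017). A comparison of resampling and recursive partitioning methods in random forest for estimating the asymptotic variance using the infinitesimal jackknife. arXiv:1706.06150.

Drummond, C. and Holte, R. C. (2003). C4.5, class imbalance, and cost sensitivity: why under-sampling beats over-sampling. *ICML Workshop on Learning from Imbalanced Data Sets*.

Efron, B. (1992). Jackknife-after-bootstrap standard errors and influence functions. *Journal of the Royal Statistical Society B* 54.

Efron, B. (2014). Estimation and accuracy after model selection. *Journal of the American Statistical Association* 109.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14.

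Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

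RoyChowdhury, A. and Lam, H. (2026). Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243.

Sexton, J. and Laake, P. (2009). Standard errors for bagged and random forest estimators. *Computational Statistics & Data Analysis* 53.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113.

Wager, S., Hastie, T. and Efron, B. (2014). Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. *Journal of Machine Learning Research* 15.

Xu, T., Zhu, R. and Shao, X. (2022). On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.

Zhou, Z., Mentch, L. and Hooker, G. (2019). V-statistics and variance estimation. arXiv:1912.01089.
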